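# A Short Proof of Posterior Adaptation to Sparsity in Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li and He (2024) showed that the asymmetric Laplace working likelihood, with an adaptive lasso or a clipped absolute prior, gives a posterior that is close in total variation to the product of an oracle Gaussian law and independent Laplace laws. We prove this theorem by one application of dominated convergence, for both priors at once and with convergence of all moments. The remainder in Knight's identity is nonnegative, so its Laplace transform can be bounded at each parameter value separately, and this supplies the dominating function. A second argument proves the extension to increasing dimensions under weaker conditions than the original ones.

**Key words and phrases:** Bernstein–von Mises theorem, Dominated convergence, Increasing dimension, Quantile regression, Shrinkage prior.

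## 1. Introduction

Inference for regression quantiles (Koenker and Bassett, 1978) is complicated by an unknown conditional density in the asymptotic variance. One way around it is to treat the exponentiated check loss as a likelihood and to correct the resulting posterior variance (Yu and Moyeed, 2001; Chernozhukov and Hong, 2003; Yang et al., 2016). Li and He (2024) proved that, under two shrinkage priors, this posterior adapts to sparsity. The nonzero coefficients behave as if the true model were known, and the others contract faster than $n^{-1/2}$.

Their supplement contains seventeen lemmas, including a chaining bound for the loss process. It first establishes contraction region by region, and then compares densities on the contraction set. The two priors are treated separately, and the clipped prior is reached through the theory for increasing dimensions. We know of no other proof.

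The shortest arguments for related results use convexity to make a pointwise expansion of the loss uniform on compact sets, and then extrapolate to the tails; see Hjort and Pollard (1993, Section 4B), Brunel (2026) and Tanaka (2026). Limits with two different rates appear, for parameters on a boundary, in Bochkina and Green (2014) and Brunel (2026). Those convexity results concern a prior that does not change with $n$. Their method could be adapted to the adaptive lasso prior, which is log-concave, but the clipped prior is not log-concave and needs a further argument.

We dominate the *expectation* of the unnormalized posterior density instead of the density itself. The paper gives the following.

1. The main theorem of Li and He (2024) follows from one elementary moment lemma and the classical linear representation of regression quantiles. The posterior argument needs no uniform expansion of the loss and no preliminary rate of contraction.
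2. The same argument controls all posterior moments, so their theorem on the adjusted variance reduces to a matrix multiplication.
3. In increasing dimensions, one Rademacher bound and two convexity inequalities suffice. The hypotheses become weaker, and the rate for the zero coefficients improves by a factor $s$, the number of active coefficients.

The ingredients are not new. Integrating a pointwise bound on an expected likelihood ratio goes back at least to Ibragimov and Has'minskii (1981), and Sriram et al. (2013) used such bounds for consistency under the present working likelihood. The exponential inequality for nonnegative variables is the one behind Maurer (2003). The contraction principle is applied to quantile regression by Belloni and Chernozhukov (2011) and He et al. (2023), and our Lemma 3 follows the convexity method of Pollard (1991) and Hjort and Pollard (1993).

Section 2 sets up the problem. Sections 3 and 4 state the results, numbered as in the arXiv version of Li and He (2024), and Section 5 concludes. The proofs follow as Supplementary Material, where Sections S1 and S2 contain the whole proof of the main theorem.

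## 2. Problem setup

### 2.1 The quantile regression model

Let $\mathbb D_n=\{(x_i,y_i)\}_{i=1}^n$ be independent copies of $(X,Y)\sim\mathrm{pr}^*$, where $X\in\mathbb R^p$ has first coordinate 1. For a fixed $\tau\in(0,1)$, the error $\epsilon=Y-X^\top\beta^0$ satisfies $\mathrm{pr}^*(\epsilon\le0\mid X)=\tau$. The active set $\mathcal S=\{1,\dots,s\}$ consists of the intercept and the nonzero slopes. Our $p$ and $s$ count the intercept, which changes no rate. Put

$$L_n(\beta)=\sum_{i=1}^n\rho_\tau(y_i-x_i^\top\beta),\qquad \rho_\tau(e)=e\{\tau-1(e\le0)\}.$$

Let $\hat\beta$ minimize $L_n$, and let the oracle estimator $\tilde\beta_{\mathcal S}$ minimize it subject to $\beta_{\mathcal S^c}=0$.

### 2.2 The pseudo-Bayesian framework

The posterior $\Pi(\cdot\mid\mathbb D_n)$ has density $p(\beta\mid\mathbb D_n)\propto e^{-L_n(\beta)}\pi(\beta)$. With $\lambda=\lambda_n$ and $w_j=1/|\hat\beta_j|$, the adaptive lasso (AL) and clipped absolute (CA) priors are

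$$\pi_{AL}(\beta)\propto\exp\Big\{-\sqrt n\lambda\sum_{j\ge2}w_j|\beta_j|\Big\},\qquad \pi_{CA}(\beta)\propto\exp\Big\{-n\lambda\sum_{j\ge2}\min(|\beta_j|,\lambda)\Big\}.$$

## 3. Posterior asymptotics with fixed dimension

### 3.1 Notation

Let $f_{\epsilon|X}$ be the conditional error density, $D=\mathrm E^*(XX^\top)$ and $G=\mathrm E^*\{XX^\top f_{\epsilon|X}(0)\}$. Index sets as subscripts select subvectors and principal submatrices. The block $G_{\mathcal S}$ is unchanged if the density is conditioned on $X_{\mathcal S}$ only. We write $\|\cdot\|$ for the Euclidean norm, $\theta_{\min}$ and $\theta_{\max}$ for extreme eigenvalues, $\|f\|_{TV}=\int|f|$, and $a_n\ll b_n$ for $a_n=o(b_n)$.

For $j\notin\mathcal S$, set $a_j=n^{-1/2}w_j$ under the AL prior and $a_j=1$ under the CA prior. With $\phi(\cdot\,;\mu,\Sigma)$ the Gaussian density, the approximating density is

$$p_0(\beta)=\phi\big(\beta_{\mathcal S};\tilde\beta_{\mathcal S},n^{-1}G_{\mathcal S}^{-1}\big)\prod_{j\notin\mathcal S}\frac{n\lambda a_j}{2}e^{-n\lambda a_j|\beta_j|}.$$

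### 3.2 The main theorem

In this section $p$ and $\mathrm{pr}^*$ are fixed. The assumptions are those of Li and He (2024).

**Assumption 1** (Identification). For each $\eta>0$ there is $\varepsilon_0>0$ such that $\inf_{\|\beta-\beta^0\|\ge\eta}\{L_n(\beta)-L_n(\beta^0)\}\ge n\varepsilon_0$ with probability tending to one.

**Assumption 2** (Covariates). $X$ is bounded and $D$ is positive definite.

**Assumption 3** (Conditional densities). For positive constants $L_0,\underline f,\overline f$ and every $x$ in the support of $X$, the density $f_{\epsilon|X=x}$ is $L_0$-Lipschitz, is at most $\overline f$, and is at least $\underline f$ at zero.

**Assumption 4** (Separation). $\min_{j\in\mathcal S\setminus\{1\}}|\beta_j^0|>b_0$ for a constant $b_0>0$.

**Theorem 1** (Li and He, 2024). *Let Assumptions 1–4 hold and $n^{-1/2}\ll\lambda\ll1$. Under either prior, the following limits hold in $\mathrm{pr}^*$-probability.*

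1. *For every $M_n\to\infty$,*
$$\Pi\Big(\|\beta_{\mathcal S}-\beta^0_{\mathcal S}\|\le\frac{M_n}{\sqrt n},\ \|\beta_{\mathcal S^c}\|_\infty\le\frac{M_n}{n\lambda}\ \Big|\ \mathbb D_n\Big)\to1.$$
2. $\|p(\cdot\mid\mathbb D_n)-p_0\|_{TV}\to0$.

We prove part 2 directly and read part 1 off the limit.

### 3.3 Posterior moments

Let $\check\beta$ and $\check\Sigma$ be the posterior mean and covariance matrix. Put $\hat D=n^{-1}\sum_ix_ix_i^\top$ and $\check\Sigma_{adj}=n\tau(1-\tau)\check\Sigma\hat D\check\Sigma$. The oracle variance is $\Sigma_0=\tau(1-\tau)G_{\mathcal S}^{-1}D_{\mathcal S}G_{\mathcal S}^{-1}$.

**Theorem 2** (Li and He, 2024). *In the setting of Theorem 1:*

1. *$\sqrt n(\check\beta_{\mathcal S}-\beta^0_{\mathcal S})\to\mathrm N(0,\Sigma_0)$ and $n\lambda\check\beta_{\mathcal S^c}\to0$ in distribution.*
2. *$n\check\Sigma_{adj,\mathcal S}=\Sigma_0+o_{\mathrm{pr}^*}(1)$. For $j\notin\mathcal S$, the quantity $(n\lambda)^2\check\Sigma_{adj}(j,j)$ is $o_{\mathrm{pr}^*}(1)$ and its reciprocal is $O_{\mathrm{pr}^*}(n\lambda^2)$.*

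## 4. Posterior asymptotics with increasing dimensions

Now $p$, $s$ and $\mathrm{pr}^*$ may depend on $n$, while the constants in the assumptions may not. Li and He (2024) replace Assumptions 2 and 4 as follows.

**Assumption 2′** (Covariates). For positive constants $\sigma_0,c,C,\theta_1$, we have $\mathrm{pr}^*(|u^\top D^{-1/2}X|\ge\sigma_0t)\le2e^{-t}$ for all $t>0$ and $\|u\|=1$, and

$$c/p\le\theta_{\min}(D)\le\theta_{\max}(D)\le Cp,\qquad\theta_{\min}(D_{\mathcal S})\ge\theta_1.$$

**Assumption 4′** (Separation). $\min_{j\in\mathcal S\setminus\{1\}}|\beta_j^0|>b_n>0$.

**Theorem 3.** *Take the CA prior and $p\to\infty$. Let Assumptions 2′, 3 and 4′ hold, with $s^6=o(n)$ and*

$$\frac{p(\sqrt s+\log p)}{\sqrt n}\ll\lambda\ll\min\big\{s^{-1/2},\ b_n,\ b_n\theta_{\min}(D)^{1/2}\big\}.\tag{4.1}$$

*Then the following limits hold in $\mathrm{pr}^*$-probability.*

1. *For every $M_n\to\infty$,*
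$$\Pi\Big(\|\beta_{\mathcal S}-\beta^0_{\mathcal S}\|\le M_n\sqrt{\frac sn},\ \|\beta_{\mathcal S^c}\|_\infty\le M_n\frac{\log p}{n\lambda}\ \Big|\ \mathbb D_n\Big)\to1.$$
2. $\|p(\cdot\mid\mathbb D_n)-p_0\|_{TV}\to0$.

This contains Theorem 3 of Li and He (2024). They require Assumption 1 as well, together with $s^4p^2\log^2n=o(n)$ and $\lambda\gg\sqrt s\,p\log^{3/2}p/\sqrt n$, and the same upper bound on $\lambda$. Since $s\le p$, their conditions imply ours. Their rate for the inactive coefficients is $s\log p/(n\lambda)$.

## 5. Concluding remarks

The nonconvexity of the CA penalty costs little in fixed dimension, because the curvature of the expected loss makes up for what the clipping removes. This is the content of inequality (S2.2) below.

In increasing dimensions, the tail condition in Assumption 2′ is used only through third moments of linear forms in $X$. The condition $s^6=o(n)$ comes from a crude envelope in Lemma 2, and we do not claim that it is sharp.

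# Supplementary Material

## S1. Some preliminary results

The letters $c,C$ denote positive constants that depend only on $\tau$ and the constants in the assumptions. Let $\epsilon_i=y_i-x_i^\top\beta^0$ and

$$W=\sum_i\{\tau-1(\epsilon_i\le0)\}x_i,\qquad r(e,t)=\int_0^t\{1(e\le z)-1(e\le0)\}\,dz.$$

Integrating the derivative of $t\mapsto\rho_\tau(e-t)$ gives the identity of Knight (1998):

$$\ell(\delta):=L_n(\beta^0+\delta)-L_n(\beta^0)=-W^\top\delta+R(\delta),\qquad R(\delta)=\sum_ir(\epsilon_i,x_i^\top\delta).$$

Here $\ell$ is convex, $\ell(0)=0$ and $\mathrm E^*W=0$. The function $r(e,\cdot)$ is 1-Lipschitz, and

$$0\le r(e,t)\le|t|\,1(|e|\le|t|).\tag{S1.1}$$

Write $\|\delta\|_n=(n\delta^\top G\delta)^{1/2}$. Assumption 3 gives $\underline fD\preceq G\preceq\overline fD$. Under either Assumption 2 or Assumption 2′, therefore,

$$\mathrm E^*|X^\top\delta|^k\le C(\delta^\top G\delta)^{k/2},\qquad k=2,3.\tag{S1.2}$$

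**Lemma 1.** *Let Assumption 3 and (S1.2) hold.*

(i) *For every $\delta$,*
$$\big|\mathrm E^*R(\delta)-\tfrac12\|\delta\|_n^2\big|+\mathrm{var}^*R(\delta)\le Cn^{-1/2}\|\delta\|_n^3,\qquad \mathrm E^*R(\delta)+\mathrm E^*(W^\top\delta)^2\le C\|\delta\|_n^2.$$

(ii) *There is $c_0>0$ such that, whenever $\|\delta\|_n\le c_0\sqrt n$,*
$$\mathrm E^*e^{-R(\delta)}\le e^{-\|\delta\|_n^2/3}\qquad\text{and}\qquad\mathrm E^*R(\delta)\ge\|\delta\|_n^2/3.$$

*Proof.* Put $t=X^\top\delta$ and $r=r(\epsilon,t)$. The conditional mean $\mathrm E^*(r\mid X)=\int_0^t\int_0^zf_{\epsilon|X}(y)\,dy\,dz$ is at most $\overline ft^2/2$, and lies within $L_0|t|^3/6$ of $f_{\epsilon|X}(0)t^2/2$. By (S1.1), $\mathrm E^*(r^2\mid X)\le2\overline f|t|^3$. Also $\mathrm E^*(W^\top\delta)^2=n\tau(1-\tau)\mathrm E^*t^2$. Part (i) now follows from (S1.2).

Since $r\ge0$, we have $e^{-r}\le1-r+r^2/2$. By independence,

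$$\mathrm E^*e^{-R(\delta)}\le\exp\big(-n\mathrm E^*r+\tfrac n2\mathrm E^*r^2\big)\le\exp\big(-\tfrac12\|\delta\|_n^2+Cn^{-1/2}\|\delta\|_n^3\big).$$

Take $c_0=1/(6C)$. The last claim follows by Jensen's inequality. □

For fixed $p$, under Assumptions 2 and 3, we also use the classical representations

$$\sqrt n(\hat\beta-\beta^0)=\frac{G^{-1}W}{\sqrt n}+o_{\mathrm{pr}^*}(1),\qquad\sqrt n(\tilde\beta_{\mathcal S}-\beta^0_{\mathcal S})=\frac{G_{\mathcal S}^{-1}W_{\mathcal S}}{\sqrt n}+o_{\mathrm{pr}^*}(1)\tag{S1.3}$$

(Koenker, 2005, Section 4.2). They serve only to control the AL weights and to identify the center of $p_0$. For completeness they are proved again in Section S5.

## S2. Proof of Theorem 1

Change variables to $h=(u,v)\in\mathbb R^s\times\mathbb R^{p-s}$ by $\beta-\beta^0=\delta=(u/\sqrt n,\ v/(n\lambda))$. Let $P(h)=\log\{\pi(\beta^0+\delta)/\pi(\beta^0)\}$, and define

$$q(h)=e^{W^\top\delta-R(\delta)+P(h)},\qquad g(h)=\exp\Big\{\frac{W_{\mathcal S}^\top u}{\sqrt n}-\frac12u^\top G_{\mathcal S}u-\sum_{j\notin\mathcal S}a_j|v_j|\Big\}.$$

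The posterior density of $h$ is proportional to $q$. We show that, for every $k\ge0$,

$$\int(1+\|h\|^k)\,|q-g|\,dh=o_{\mathrm{pr}^*}(1).\tag{S2.1}$$

For $K\ge1$, let $\Omega$ be the event that $\|W\|\le K\sqrt n$, that $K^{-1}\le a_j\le K$ for $j\notin\mathcal S$, and that $w_j\le K$ for $j\in\mathcal S\setminus\{1\}$. By (S1.3), $\sqrt n(\hat\beta-\beta^0)$ has a nondegenerate normal limit, as does $W/\sqrt n$. Hence $\liminf_n\mathrm{pr}^*(\Omega)\to1$ as $K\to\infty$, and it suffices to fix $K$ and work on $\Omega$. Fix also $\eta\in(0,b_0/2]$ so small that $\|\delta\|\le\eta$ implies $\|\delta\|_n\le c_0\sqrt n$.

**Step I: Pointwise convergence.** For $\|\delta\|\le\eta$ and large $n$, the definitions of the priors give

$$\text{AL: }\ \Big|P(h)+\sum_ja_j|v_j|\Big|\le K\lambda\|u\|_1,\qquad\text{CA: }\ P(h)=-\sum_j\min(|v_j|,n\lambda^2).$$

Fix $h$. As $\lambda\to0$ and $n\lambda^2\to\infty$, we have $P(h)+\sum_ja_j|v_j|\to0$ in both cases, and $\sqrt n\delta\to(u,0)$. Thus $W^\top\delta-W_{\mathcal S}^\top u/\sqrt n\to0$, and Lemma 1(i) gives $R(\delta)\to u^\top G_{\mathcal S}u/2$ in probability. So $1_\Omega|q(h)-g(h)|\to0$ in probability. This variable is bounded uniformly in $n$ because $R\ge0$, so it also tends to zero in mean.

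**Step II: Domination in expectation.** Since $|x|\le\min(|x|,m)+x^2/m$ for $m>0$, and $n\|\delta\|^2=\|u\|^2+\|v\|^2/(n\lambda^2)$,

$$\|u\|^2+\|v\|_1\le n\|\delta\|^2+\sum_j\min(|v_j|,n\lambda^2).\tag{S2.2}$$

Let $\gamma=\min\{1/K,\theta_{\min}(G)/6\}$. For large $n$ and all $\|\delta\|\le\eta$, both priors satisfy $P(h)\le\sqrt n\|\delta\|-\gamma\sum_j\min(|v_j|,n\lambda^2)$. By Lemma 1(ii) and then (S2.2),

$$\mathrm E^*\{1_\Omega q(h)\}\le\exp\Big\{(K+1)\sqrt n\|\delta\|-2\gamma n\|\delta\|^2-\gamma\sum_j\min(|v_j|,n\lambda^2)\Big\}\le C_Ke^{-\gamma(\|u\|^2+\|v\|_1)},$$

where $C_K=\exp\{(K+1)^2/(4\gamma)\}$. The last bound also holds for $1_\Omega g(h)$, for all $h$. Fubini's theorem and dominated convergence yield

$$\mathrm E^*\Big\{1_\Omega\int(1+\|h\|^k)\,\big|q\,1(\|\delta\|\le\eta)-g\big|\,dh\Big\}\to0.$$

**Step III: The region $\|\delta\|>\eta$.** By Assumption 1 and convexity, with probability tending to one, $\ell(\delta)\ge n\varepsilon_0\|\delta\|/\eta$ throughout this region. Both priors satisfy $P(h)\le Kn\lambda\|\delta\|_1$, and $\lambda\to0$. Moreover $n\|\delta\|\ge\max(n\eta,\|h\|)$. Hence, for large $n$,

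$$q(h)\le\exp\{-\varepsilon_0(n\eta+\|h\|)/(4\eta)\}.$$

The integral of this bound against $1+\|h\|^k$ tends to zero, which proves (S2.1).

**Step IV: Normalization.** On $\Omega$, $\int g$ is bounded away from zero and $\int(1+\|h\|^k)g$ is bounded. So (S2.1) remains true for $q/\int q$ and $g/\int g$. The latter is the product of $\mathrm N(G_{\mathcal S}^{-1}W_{\mathcal S}/\sqrt n,\,G_{\mathcal S}^{-1})$ and Laplace densities with rates $a_j$. On $\Omega$ it gives uniformly vanishing mass to $\{\|h\|>M_n\}$, which proves part 1. By (S1.3), moving its Gaussian center to $\sqrt n(\tilde\beta_{\mathcal S}-\beta^0_{\mathcal S})$ costs $o_{\mathrm{pr}^*}(1)$ in total variation, which proves part 2. □

## S3. Proof of Theorem 2

Let $A=\mathrm{diag}(\sqrt nI_s,\,n\lambda I_{p-s})$, so that $h=A\delta$. The normalized form of (S2.1) with $k=2$ gives

$$A(\check\beta-\beta^0)=\big(G_{\mathcal S}^{-1}W_{\mathcal S}/\sqrt n,\ 0\big)+o_{\mathrm{pr}^*}(1),\qquad M:=A\check\Sigma A=\mathrm{diag}\big(G_{\mathcal S}^{-1},(2a_j^{-2})_{j\notin\mathcal S}\big)+o_{\mathrm{pr}^*}(1).$$

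Part 1 follows from the central limit theorem. Next, $A\check\Sigma_{adj}A=\tau(1-\tau)MBM$, where $B=nA^{-1}\hat DA^{-1}\to\mathrm{diag}(D_{\mathcal S},0)$ in probability. Hence $A\check\Sigma_{adj}A\to\mathrm{diag}(\Sigma_0,0)$ in probability. Finally, $(MBM)_{jj}\ge M_{jj}^2\,\theta_{\min}(\hat D)/(n\lambda^2)$ once $n\lambda^2\ge1$, and $1/M_{jj}=O_{\mathrm{pr}^*}(1)$. This proves part 2. □

## S4. Proof of Theorem 3

From here on $\delta=(u,v)$ is not rescaled. We abbreviate $\|(u,0)\|_n$ to $\|u\|_n$ and $\|(0,v)\|_n$ to $\|v\|_n$. Let $Q(u)=\frac12\|u\|_n^2-W_{\mathcal S}^\top u$, with minimizer $\Delta=(nG_{\mathcal S})^{-1}W_{\mathcal S}$. The next two lemmas are proved in Section S5. They require only Assumption 3, (S1.2) and a nonsingular $D$.

**Lemma 2.** *Let $J$ be a set of $k$ coordinates. With suprema over all $\delta$ supported on $J$ such that $\|\delta\|_n\le t$,*

$$\mathrm E^*\sup|W^\top\delta|\le Ct\sqrt k,\qquad\mathrm E^*\sup|R(\delta)-\mathrm E^*R(\delta)|\le Ct^{3/2}(k^3/n)^{1/4}.$$

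**Lemma 3.** *If $s^6=o(n)$, then $\|\Delta\|_n=O_{\mathrm{pr}^*}(\sqrt s)$, and each of the following is $o_{\mathrm{pr}^*}(1)$:*

$$e_n=\sup_{\|u\|_n\le2n^{1/12}}|\ell(u,0)-Q(u)|,\qquad\|\tilde\beta_{\mathcal S}-\beta^0_{\mathcal S}-\Delta\|_n,\qquad\frac{\int(e^{-\ell(u,0)}-e^{-Q(u)})_+\,du}{\int e^{-Q(u)}\,du}.$$

*Proof of Theorem 3.* Take $n$ large, so that $2\lambda\le b_n$. The posterior density of $\delta$ is proportional to

$$q(\delta)=\exp\Big\{-\ell(\delta)+H(u)-n\lambda\sum_{j\notin\mathcal S}\min(|v_j|,\lambda)\Big\},\qquad H(u)=n\lambda\sum_{j=2}^s(\lambda-|\beta_j^0+u_j|)_+.$$

Let $g(\delta)=\exp\{-Q(u)-n\lambda\|v\|_1\}$ and $Z=\int g$. We show that $\int|q-g|=o_{\mathrm{pr}^*}(Z)$. Given the data, draw $(U,V)$ from $g/Z$. Then $U\sim\mathrm N\{\Delta,(nG_{\mathcal S})^{-1}\}$, while $V$ has independent Laplace coordinates with rate $n\lambda$ and is independent of $U$ and of the data.

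Put $\kappa=\sqrt n\lambda/p$ and $T=\sqrt{p\kappa}$. By (4.1), $\kappa\gg\sqrt s+\log p$, $p\ll\sqrt n$ and $T\ll\sqrt n$. Assumption 2′ gives $c\sqrt{n/p}\,\|\delta\|\le\|\delta\|_n\le C\sqrt{np}\,\|\delta\|$, and therefore

$$c\sqrt{n\kappa/p}\,\|\delta\|_1\le T\|\delta\|_n\le C\kappa^{-1/2}n\lambda\|\delta\|.\tag{S4.1}$$

If $\|\delta\|_n\le T$, then $\|\delta\|\le C\kappa^{-1/2}\lambda\le\lambda$. Thus $q=e^{-\ell-n\lambda\|v\|_1}$ on that ball.

**Step I: Localization.** Apply Lemma 2 at the radii $2^jT$, $j\ge0$, and sum the two geometric series:

$$\mathrm E^*\sup_\delta\frac{|\ell(\delta)-\mathrm E^*R(\delta)|}{\max(\|\delta\|_n,T)^2}\le C\Big\{\kappa^{-1/2}+\Big(\frac{p^2}{n\kappa}\Big)^{1/4}\Big\}\to0.$$

In Steps I and II we work on the event that this supremum is at most $1/12$. Lemma 1 then gives

$$-T^2\le\ell(\delta)\le CT^2\qquad(\|\delta\|_n\le3T),\tag{S4.2}$$

$$\ell(\delta)\ge\tfrac14\|\delta\|_n\min(\|\delta\|_n,c_0\sqrt n)\qquad(\|\delta\|_n\ge T),\tag{S4.3}$$

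where convexity extends (S4.3) beyond the radius $c_0\sqrt n$. The $j$th term of $H$ is at most $n\lambda^2$, and it vanishes unless $|u_j|>b_n/2$. By (4.1), uniformly in $\delta$,

$$H(u)\le n\lambda^2\min\big(s,\,4\|\delta\|^2/b_n^2\big)\le o(1)\min\big(n,\|\delta\|_n^2\big).$$

Together with (S4.3), this shows that $q\le e^{-T\|\delta\|_n/8}$ when $\|\delta\|_n\ge T$.

If $\|\delta\|_n\le T$ but $\|u\|_n>2T$, then $\|v\|_n>T$. In that case $n\lambda\|v\|_1\ge2T^2$ by (S4.1), so $q\le e^{-T^2}$ by (S4.2). Combining the two cases, outside $\mathcal B=\{\|\delta\|_n\le T,\ \|u\|_n\le2T\}$ we have

$$q(\delta)\le e^{-T(T+\|\delta\|_n)/16}\le e^{-p\kappa/16}\,e^{-2\sqrt{n/p}\,\|\delta\|_1}.$$

Since $Q(\Delta)\le0$ and $\theta_{\max}(nG_{\mathcal S})\le Cnp\le(n\lambda)^2$, the Gaussian and Laplace integrals give $Z\ge(n\lambda)^{-p}$. Consequently

$$Z^{-1}\int_{\mathcal B^c}q\le\big(p^{3/2}\kappa\,e^{-\kappa/16}\big)^p\to0.$$

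**Step II: Upper bound by a tangent plane.** Fix $u$ with $\|u\|_n\le2T$. Let $\zeta$ be a subgradient of $\ell(u,\cdot)$ at zero, so that $\ell(u,v)\ge\ell(u,0)+\zeta^\top v$ for all $v$. By (S4.2), $\zeta^\top v\le CT^2$ when $\|v\|_n=T$. Hence $\zeta^\top v\le CT\|v\|_n$ for all $v$, and (S4.1) gives $\|\zeta\|\le C\kappa^{-1/2}n\lambda$. Using $\mathrm Ee^{-\zeta^\top V}\ge1$ and the Laplace moment generating function,

$$\mathrm E\big(e^{-\zeta^\top V}-1\big)^2\le\prod_j\Big\{1-\frac{4\zeta_j^2}{(n\lambda)^2}\Big\}^{-1}-1\le\frac C\kappa,$$

where the expectation is over $V$ alone. On $\mathcal B$,

$$(q-g)_+\le\Big\{\big(e^{-\ell(u,0)}-e^{-Q(u)}\big)_+e^{-\zeta^\top v}+e^{-Q(u)}\big|e^{-\zeta^\top v}-1\big|\Big\}e^{-n\lambda\|v\|_1}.$$

Integrate first in $v$ and then in $u$. The first term contributes $o_{\mathrm{pr}^*}(Z)$ by Lemma 3, and the second at most $C\kappa^{-1/2}Z$. With Step I, $\int(q-g)_+=o_{\mathrm{pr}^*}(Z)$.

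**Step III: Lower bound by a chord.** In this step and the next, $\mathrm{pr}$ and $\mathrm E$ refer to the joint law of the data and $(U,V)$. Since $q\ge e^{-\ell-n\lambda\|v\|_1}$ everywhere,

$$\mathrm E^*\Big\{Z^{-1}\int(g-q)_+\Big\}\le\mathrm E\min\big[1,\{\ell(U,V)-Q(U)\}_+\big].\tag{S4.4}$$

Let $\alpha=1/(\kappa\sqrt s)$. We have $\|U\|_n=O_{\mathrm{pr}}(\sqrt s)=o_{\mathrm{pr}}(n^{1/12})$. By convexity and the definition of $e_n$, with probability tending to one,

$$\begin{aligned}\ell(U,V)&\le(1-\alpha)\,\ell\Big(\frac U{1-\alpha},0\Big)+\alpha\,\ell\Big(0,\frac V\alpha\Big)\\&\le Q(U)+\frac{\alpha\|U\|_n^2}{2(1-\alpha)}+e_n+\alpha\,\ell\Big(0,\frac V\alpha\Big).\end{aligned}$$

The second term is $O_{\mathrm{pr}}(\sqrt s/\kappa)$. For the last term, note that $\mathrm E\|V\|_n^2\le Cnp\cdot2p/(n\lambda)^2\le C/\kappa^2$. As $V$ is independent of the data, Lemma 1(i) applies conditionally on $V$ and gives

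$$\mathrm E|\alpha\,\ell(0,V/\alpha)|\le C\,\mathrm E\|V\|_n+C\alpha^{-1}\mathrm E\|V\|_n^2\le C\sqrt s/\kappa\to0.$$

Hence the right side of (S4.4) tends to zero.

**Step IV: Normalization.** Steps I–III show that $\int|q-g|=o_{\mathrm{pr}^*}(Z)$, so $\|q/\int q-g/Z\|_{TV}\le2Z^{-1}\int|q-g|=o_{\mathrm{pr}^*}(1)$. Moving the Gaussian center from $\Delta$ to $\tilde\beta_{\mathcal S}-\beta^0_{\mathcal S}$ costs at most their $\|\cdot\|_n$-distance in total variation. Part 2 follows by Lemma 3. Part 1 follows from the approximation by $g/Z$, because

$$\|U\|\le\frac{\|U\|_n}{(n\underline f\theta_1)^{1/2}}=O_{\mathrm{pr}}\big(\sqrt{s/n}\big),\qquad\mathrm{pr}\Big(\|V\|_\infty>\frac{M_n\log p}{n\lambda}\Big)\le p^{1-M_n}.\qquad\square$$

## S5. Proof of the auxiliary lemmas

Let $\sigma_i$ be independent uniform random signs, independent of the data. We use two standard inequalities.

* *Symmetrization* (van der Vaart and Wellner, 1996, Lemma 2.3.1). For i.i.d. $\xi_i$ and a separable class of integrable functions $f$,
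$$\mathrm E\sup_f\Big|\sum_i\{f(\xi_i)-\mathrm Ef(\xi_i)\}\Big|\le2\,\mathrm E\sup_f\Big|\sum_i\sigma_if(\xi_i)\Big|.$$
* *Contraction* (Ledoux and Talagrand, 1991, Theorem 4.12). For a bounded set $\mathcal T\subset\mathbb R^n$ and 1-Lipschitz functions $\varphi_i$ with $\varphi_i(0)=0$,
$$\mathrm E\sup_{t\in\mathcal T}\Big|\sum_i\sigma_i\varphi_i(t_i)\Big|\le2\,\mathrm E\sup_{t\in\mathcal T}\Big|\sum_i\sigma_it_i\Big|.$$

*Proof of Lemma 2.* Put $z_i=G_J^{-1/2}x_{i,J}$, $\omega=G_J^{1/2}\delta_J$ and $\varrho=t/\sqrt n$. Then $x_i^\top\delta=z_i^\top\omega$, and the suprema are over $\|\omega\|\le\varrho$. By (S1.2), each coordinate of $z_1$ has a bounded third absolute moment, so $\mathrm E^*\|z_1\|^3\le\sqrt k\sum_j\mathrm E^*|z_{1j}|^3\le Ck^{3/2}$. The summands of $W$ are centered, and hence

$$\mathrm E^*\sup|W^\top\delta|\le\varrho\,(n\mathrm E^*\|z_1\|^2)^{1/2}\le Ct\sqrt k.$$

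Let $I_i=1(|\epsilon_i|\le\varrho\|z_i\|)$. By (S1.1), $r(\epsilon_i,z_i^\top\omega)=r(\epsilon_i,I_iz_i^\top\omega)$ when $\|\omega\|\le\varrho$. Symmetrization, followed by contraction given the data, yields

$$\mathrm E^*\sup|R-\mathrm E^*R|\le4\varrho\,\mathrm E\Big\|\sum_i\sigma_iI_iz_i\Big\|\le4\varrho\big\{n\mathrm E^*(I_1\|z_1\|^2)\big\}^{1/2}\le4\varrho\big(2\overline fn\varrho\,\mathrm E^*\|z_1\|^3\big)^{1/2}.$$

The last expression is at most $Ct^{3/2}(k^3/n)^{1/4}$. □

*Proof of Lemma 3.* Let $t=n^{1/12}$, so that $\sqrt s\ll t$. Lemma 1(i) and Lemma 2 with $J=\mathcal S$ give

$$\mathrm E^*\|\Delta\|_n=\mathrm E^*\sup_{\|u\|_n\le1}W_{\mathcal S}^\top u\le C\sqrt s,\qquad\mathrm E^*e_n\le C\{n^{-1/4}+(s^6/n)^{1/8}\}\to0.$$

We may therefore assume that $\|\Delta\|_n\le t$ and $e_n\le1$. The convex function $F(z)=\ell(\Delta+z,0)-Q(\Delta)$ is then within $e_n$ of $\|z\|_n^2/2$ for $\|z\|_n\le t$. By convexity, for $0<\varrho\le t$,

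$$F(z)-F(0)\ge\frac{\|z\|_n}{\varrho}\Big(\frac{\varrho^2}2-2e_n\Big)\qquad(\|z\|_n\ge\varrho).$$

For any fixed $\varrho>0$, the right side is positive with probability tending to one. Every minimizer of $F$ thus has $\|z\|_n=o_{\mathrm{pr}^*}(1)$, which is the claim about $\tilde\beta_{\mathcal S}$.

Taking $\varrho=t$ gives $F(z)\ge t\|z\|_n/4$ for $\|z\|_n\ge t$ and large $n$. Hence, for all $z$,

$$\big(e^{-F(z)}-e^{-\|z\|_n^2/2}\big)_+\le(e^{e_n}-1)e^{-\|z\|_n^2/2}+e^{-t\|z\|_n/4}.$$

Use coordinates in which $\|\cdot\|_n$ is the Euclidean norm. The Gaussian factor integrates to $(2\pi)^{s/2}\ge1$. Since $\|z\|\ge\|z\|_1/\sqrt s$, the last term integrates to at most $(8\sqrt s/t)^s\to0$. This proves the remaining claim. □

The only property of $\mathcal S$ used in this proof is $\beta^0_{\mathcal S^c}=0$. For fixed $p$ it therefore applies both to $\mathcal S$ and to the full index set, which gives (S1.3).

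## Bibliography

Belloni, A. and V. Chernozhukov (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models. *The Annals of Statistics 39*(1), 82–130.

Bochkina, N. A. and P. J. Green (2014). The Bernstein–von Mises theorem and nonregular models. *The Annals of Statistics 42*(5), 1850–1878.

Brunel, V.-E. (2026). Bernstein-von Mises theorem for log-concave posteriors. arXiv:2602.10256.

Chernozhukov, V. and H. Hong (2003). An MCMC approach to classical estimation. *Journal of Econometrics 115*(2), 293–346.

He, X., X. Pan, K. M. Tan, and W.-X. Zhou (2023). Smoothed quantile regression with large-scale inference. *Journal of Econometrics 232*(2), 367–388.

Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. Preprint, available as arXiv:1107.3806.

Ibragimov, I. A. and R. Z. Has'minskii (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

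Knight, K. (1998). Limiting distributions for $L_1$ regression estimators under general conditions. *The Annals of Statistics 26*(2), 755–770.

Koenker, R. (2005). *Quantile Regression*. Cambridge University Press.

Koenker, R. and G. Bassett (1978). Regression quantiles. *Econometrica 46*(1), 33–50.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Li, Y. and X. He (2024). Pseudo-Bayesian approach for quantile regression inference: Adaptation to sparsity. *Statistica Sinica 34*, 793–815, with Supplementary Material. Preprint version: arXiv:2111.00642.

Maurer, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics 4*(1), Article 15.

Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory 7*(2), 186–199.

Sriram, K., R. V. Ramamoorthi, and P. Ghosh (2013). Posterior consistency of Bayesian quantile regression based on the misspecified asymmetric Laplace density. *Bayesian Analysis 8*(2), 479–504.

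Tanaka, M. (2026). Learning rate selection for generalized posteriors via infinitesimal-jackknife variance matching. arXiv:2610.39684.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Yang, Y., H. J. Wang, and X. He (2016). Posterior inference in Bayesian quantile regression with asymmetric Laplace likelihood. *International Statistical Review 84*(3), 327–344.

Yu, K. and R. A. Moyeed (2001). Bayesian quantile regression. *Statistics & Probability Letters 54*(4), 437–447.
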